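# NONPARAMETRIC ESTIMATION IN MARKOV TIME SERIES CONDITIONALLY ON THE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call the unordered sample of a Markov chain, together with its first and last values, the design. We prove that kernel estimators of the conditional mean, centered at the smoothed mean, are asymptotically normal conditionally on the design. The evaluation point and the bandwidth may be chosen from the design, and no recurrence is assumed. The errors must have bounded conditional moments of order $q>2$ and variances bounded below, and the transition law must be uniformly continuous in total variation at a logarithmic rate. The chosen window must have at least polynomial width and effective sample size at least $n^{2/q}(\log n)^5$, and must hold a logarithmically small share of the nearby observations. The exponent $2/q$ cannot be lowered. For the Gaussian random walk the result covers estimation at the last observation and at the sample mode. At a fixed point we also prove a conditional version of the limit theorem of Karlsen and Tjøstheim (2001). It does not need their tail condition, but it needs approximate continuity of the transition law at the point, and this hypothesis cannot be omitted.

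*AMS subject classifications.* Primary 62M10, 62G08; secondary 60J05, 60F05.

*Key words and phrases.* Null recurrent Markov chain, conditional central limit theorem, random evaluation point, kernel estimator, exchangeable excursions.

## 1. Introduction.

Karlsen and Tjøstheim (2001), hereafter KT, proved that the kernel estimator of the conditional mean of a null recurrent Markov chain is asymptotically normal after a random normalization. Their Theorem 5.4 assumes Harris recurrence and a regularly varying tail for the regeneration time. It concerns a fixed point and a deterministic bandwidth.

A fixed point is a serious restriction for a null recurrent chain, which spends a vanishing fraction of its time near that point. A forecaster needs the conditional mean at the last observation. In their Section 6, KT suggest working at the mode of the sample, and they compute the bandwidth from a local density estimate. Their theorem covers none of these choices. In regression with independent observations one would justify all three by conditioning on the regressors. In an autoregression the regressors are also the responses.

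The purpose of this paper is to show that the conditioning argument can be kept if the time order of the regressors is forgotten. Theorem 4.1 gives asymptotic normality conditionally on the unordered sample and its two endpoints, at a point and with a bandwidth computed from these data. The chain need not be irreducible or recurrent, and it may change with the sample size. We assume a uniform conditional moment bound of order $q>2$, variances bounded below, and a logarithmic modulus of continuity in total variation for the transition law. The remaining conditions concern the width of the window and the observed counts in and around it.

Theorems 4.2 and 5.2 treat a fixed point of a Harris chain, under the minorization condition of KT and local assumptions weaker than theirs. Theorem 5.2 contains the limit statement of their Theorem 5.4. It makes that statement conditional on the design when the transition law is approximately continuous at the point. If there is a transition density, almost every point has this property.

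Limit distributions at deterministic points have been obtained for nonlinear cointegration by Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009). Duffy (2020) made such results uniform in the autoregressive root. The uniform bounds of Wang and Chan (2014), Gao, Kanaya, Li and Tjøstheim (2015) and Duffy (2017) can be used at random points, but they give rates rather than distributions. Data-driven bandwidths for recurrent or nonergodic series are studied by Guerre (2004), Delattre and Gaïffas (2011) and Bandi, Corradi and Wilhelm (2016). From the first two of these we take the idea of working with observed occupation counts. For stationary mixing series, prediction is treated in Bosq (1998), and Neumann and Kreiss (1998) approximate the autoregression estimator by a regression estimator. We know of no earlier limit theorem for these estimators that is conditional on the unordered sample.

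Section 2 outlines the argument and Section 3 contains the Markov chain tools. The limit theorems are proved in Section 4 and applied to the estimator in Section 5. Section 6 verifies the conditions for nonlinear autoregressions and gives three counterexamples.

## 2. Background and intuition.

Let $X_0,\dots,X_n$ be observed. For a Borel function $\xi$ of two variables put $\xi_t=\xi(X_t,X_{t+1})$. Let $M(y)$ and $V(y)$ be the mean and variance of $\xi_t$ given $X_t=y$, and write
$$\varepsilon(y,z)=\xi(y,z)-M(y),\qquad \varepsilon_t=\varepsilon(X_t,X_{t+1}),\qquad S_n(f)=\sum_{t=0}^{n-1}f(X_t).$$
Sums over $t$ have this range unless another is shown. A weight function $w$, for instance $w(y)=K((y-x)/h)$, defines the estimator and the smoothed mean
$$\widehat M=\frac{\sum_t w(X_t)\xi_t}{S_n(w)},\qquad \overline M=\frac{S_n(wM)}{S_n(w)}.\tag{2.1}$$
Their standardized difference is
$$W_n(w)=\frac{\sum_t w(X_t)\varepsilon_t}{\{S_n(w^2V)\}^{1/2}},\tag{2.2}$$
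with $0/0=0$. The *design* is the $\sigma$-algebra
$$\mathscr D_n=\sigma\Big(X_0,\ X_n,\ \sum_{t=0}^n\delta_{X_t}\Big).$$
It determines the sample quantiles, kernel density estimates and nearest neighbor distances. Rules that use the time order, such as cross-validation of $\widehat M$, are outside our scope.

Given the design, we know all the observed values, but not which of them followed a visit to the window supporting $w$. Cut the path at these visits and reveal the unordered contents of each excursion. The first steps of the excursions are then conditionally independent. If the window is narrow, a typical excursion passes close to it many times. Continuity of the transition law makes the pieces between these passages nearly exchangeable, so the contents of an excursion say little about which piece came first. The errors in (2.2) therefore behave, conditionally, like independent variables with almost their original means and variances.

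Permuting excursions is a classical device [Diaconis and Freedman (1980)], and Lemma 3.2 below can be viewed as an approximate form of the zero–one law of Hewitt and Savage (1955).

## 3. Markov theory.

### 3.1. *Notation.*

The chain $\{X_t,t\ge0\}$ is time homogeneous, with transition probability $P$ on a Borel set $E\subseteq R$ and an arbitrary initial law. Subsets of $R$ are tacitly intersected with $E$. The natural filtration is $\{\mathscr F_t\}$, and $\zeta_A=\min\{t\ge1:X_t\in A\}$. We write $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. The letter $c$ denotes constants that may change from line to line.

For a random variable $W$ and a $\sigma$-algebra $\mathscr G$ put
$$\Delta(W\mid\mathscr G)=\sup_u|\mathbf P(W\le u\mid\mathscr G)-\Phi(u)|,$$
where $\Phi$ is the standard normal distribution function.

**DEFINITION 3.1.** Let $\Omega_n\in\mathscr D_n$. The sequence $W_n$ is *conditionally normal on* $\Omega_n$ if $\mathbf E\{1_{\Omega_n}\Delta(W_n\mid\mathscr D_n)\}\to0$. If this holds with $\mathbf P(\Omega_n)\to1$, it is *conditionally normal*.

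A conditionally normal sequence converges in law to $\mathscr N(0,1)$ and is asymptotically independent of every sequence of functions of the design. For $\Omega\in\mathscr D_n\subseteq\mathscr G$ and $\gamma>0$ we have
$$\mathbf E\{1_\Omega\Delta(W\mid\mathscr D_n)\}\le \mathbf E\{1_\Omega\Delta(W\mid\mathscr G)\},\tag{3.1}$$
$$\mathbf E\{1_\Omega\Delta(W\mid\mathscr D_n)\}\le \mathbf E\{1_\Omega\Delta(W'\mid\mathscr D_n)\}+\gamma+\mathbf P(\Omega\cap\{|W-W'|>\gamma\}).\tag{3.2}$$
By (3.2), conditional normality on $\Omega_n$ is unaffected by terms that are $o_P(1)$ on $\Omega_n$, that is, after multiplication by $1_{\Omega_n}$.

### 3.2. *Excursions from a window.*

Fix a Borel set $J$. Let $\sigma_1<\sigma_2<\cdots$ be the times $t\ge0$ at which $X_t\in J$, with $\sigma_k=\infty$ if there is no $k$th visit. On $\{\sigma_k<\infty\}$ put $Y_k=X_{\sigma_k}$ and $Z_k=X_{\sigma_k+1}$. The *record* of the $k$th excursion is
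$$R_k=\Big(X_{\sigma_{k+1}},\ \sum_{\sigma_k<t\le\sigma_{k+1}}\delta_{X_t}\Big)$$
if $\sigma_{k+1}<\infty$, and a dummy symbol otherwise. A record determines the length of its excursion. For $y\in J$, let $\Lambda(y,r;\cdot)$ be the conditional law of $X_1$ given $R_1=r$ under $\mathbf P_y$. All spaces are standard Borel, so $\Lambda$ can be chosen jointly measurable.

Let $\kappa$ be the number of $k\ge1$ with $\sigma_{k+1}\le n$. Let $\mathscr G_n(J)$ be generated by $\kappa$, the records $R_1,\dots,R_\kappa$, and the two ordered strings $(X_t,\ t\le\sigma_1\wedge n)$ and $(X_t,\ \sigma_{\kappa+1}\le t\le n)$. Then $\mathscr D_n\subseteq\mathscr G_n(J)$, and $Y_1,\dots,Y_\kappa$ are $\mathscr G_n(J)$-measurable.

**LEMMA 3.1.** *Given $\mathscr G_n(J)$, the variables $Z_1,\dots,Z_\kappa$ are independent, with laws $\Lambda(Y_k,R_k;\cdot)$.*

PROOF. Fix $j\ge1$ and condition on the path up to $\sigma_1$. By the strong Markov property, on $\{\sigma_{j+1}<\infty\}$ the pairs $(R_k,Z_k)$, $k\le j$, and the path $\omega$ after $\sigma_{j+1}$ have the law
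$$\Big\{\prod_{k=1}^j\mathbf P_{y_k}(R_1\in dr_k)\,\Lambda(y_k,r_k;dz_k)\Big\}\mathbf P_{y_{j+1}}(d\omega).$$
Here $y_1=Y_1$, and $y_{k+1}$ is the first component of $r_k$. Each $z_k$ occurs in one factor only. Thus $Z_1,\dots,Z_j$ have the stated product law given the initial string, the $j$ records and $\omega$. These determine the event $\{\kappa=j\}$ and, on that event, the generators of $\mathscr G_n(J)$. The product law is itself $\mathscr G_n(J)$-measurable, and the lemma follows. □

### 3.3. *What a record reveals about the first step.*

**LEMMA 3.2.** *Let $y\in J$ and $0<\lambda\le1$. Assume that there is a Borel set $C$, disjoint from $J$, such that*
$$\sup_{z\in C}\|P(z,\cdot)-P(y,\cdot)\|\le\lambda,\qquad \mathbf P_y(\zeta_C<\zeta_J)\ge1-\lambda.\tag{3.3}$$
*Then, for all $f\in L^2(P(y,\cdot))$ and $B>0$,*
$$\operatorname{Var}_y\mathbf E_y\{f(X_1)\mid R_1\}\le208B^2\lambda^{1/2}+2\mathbf E_y\{f^2(X_1);|f(X_1)|>B\}.$$

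PROOF. First let $|f|\le1$ and $\mathbf E_yf(X_1)=0$. Put $m(r)=\int f(z)\Lambda(y,r;dz)$, so that $|m|\le1$, and fix an integer $l\ge1$.

Under $\mathbf P_y$, cut the path at its successive visits to $C$ into pieces $e_1=(X_1,\dots,X_{\zeta_C}),e_2,\dots$. A piece is infinite if $C$ is not reached. Suppose that the earlier pieces are finite and end at $z\in C$. The next piece then has the law of $e_1$ under $\mathbf P_z$, which is within $\lambda$ of its law under $\mathbf P_y$. By successive maximal couplings we construct independent copies $e_1',\dots,e_{l+1}'$ of $e_1$, with $e_1'=e_1$, such that each later coupling fails with probability at most $\lambda$.

Let $G$ be the event that all the $e_i'$ are finite and avoid $J$. By (3.3), $\mathbf P(G^c)\le(l+1)\lambda$. On $G$ form a path $X'$ by concatenating $y,e_1',\dots,e_{l+1}'$ and then running the chain from the end of $e_{l+1}'$. If all the couplings succeed, use the same continuation for $X$ and $X'$. Then
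$$\mathbf P(G\cap\{X=X'\})\ge1-\eta,\qquad \eta=(2l+1)\lambda.$$

Let $R'$ be the first record of $X'$. Permuting $e_1',\dots,e_l'$ preserves the joint law of the primed pieces and the continuation, and it changes neither $G$ nor $R'$. Let $\bar f$ be the average of $f$ over the first entries of these $l$ pieces. Then $\mathbf E\bar f^2\le1/l$, and
$$\begin{aligned}\mathbf Em^2(R_1)&=\mathbf E\{f(X_1)m(R_1)\}\le\mathbf E\{f(X_1')m(R');G\}+2\eta\\&=\mathbf E\{\bar f\,m(R');G\}+2\eta\le\tfrac12\{l^{-1}+\mathbf Em^2(R_1)+\eta\}+2\eta.\end{aligned}$$
Hence $\mathbf Em^2(R_1)\le l^{-1}+5\eta$. For $l=\lceil\lambda^{-1/2}\rceil$ this is at most $26\lambda^{1/2}$.

For general $f$, apply this bound to $f1(|f|\le B)$, centered and divided by $2B$. For the remainder use that conditional expectation is a contraction in $L^2$. □

### 3.4. *The number of regenerations.*

This subsection is not used in Theorem 4.1. As in KT, assume that the chain is Harris recurrent with invariant measure $\pi$, and that
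$$P(y,\cdot)\ge s(y)\nu(\cdot)\tag{3.4}$$
for a probability measure $\nu$ and a function $s\ge0$ with $\pi(s)>0$. Normalize $\pi$ by $\pi(s)=1$.

We use the following properties of the split chain [Nummelin (1984), Chapters 4 and 5; KT, Section 3 and Remark 5.1]. There are finite regeneration times $\tau_0<\tau_1<\cdots$. The cycles $(X_t,\ \tau_{k-1}<t\le\tau_k)$, $k\ge1$, are iid and independent of the path up to $\tau_0$. The sum of $f$ over a cycle has mean $\pi(f)$. For every small set $\mathscr N$,
$$\sup_y\mathbf E_y\sum_{t=0}^{\tau_0}1_{\mathscr N}(X_t)<\infty.\tag{3.5}$$

Put
$$L_k=\tau_k-\tau_{k-1},\qquad T(n)=\#\{k\ge1:\tau_k\le n\},\qquad a_n=\frac{n}{\mathbf E(L_1\wedge n)}.$$
Then $a_n\to\infty$. For a positive recurrent chain $a_n$ is of order $n$. Under the tail condition (3.16) of KT, with index $\beta$, Karamata's theorem gives $a_n=n^{\beta+o(1)}$. The first assertion of the next lemma is known [cf. Chen (1999)].

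**LEMMA 3.3.** *Both $T(n)/a_n$ and its reciprocal are $O_P(1)$. Further, let $J_n$ be subsets of a fixed small set, with $\pi(J_n)=O(h_n)$ and $a_nh_n\to\infty$, and let $|f_n|\le c1_{J_n}$. Then for every $A>0$,*
$$\max_{0\le k\le Aa_n}|S_{\tau_k+1}(f_n)-k\pi(f_n)|+|S_n(f_n)-T(n)\pi(f_n)|=O_P\{(a_nh_n)^{1/2}\}.$$

PROOF. Since $\sum_{k\le T(n)+1}(L_k\wedge n)\le2n$, Wald's identity gives $\mathbf ET(n)\le2a_n$. Markov's inequality for $\sum_{k\le j}(L_k\wedge n)$ gives
$$\mathbf P(T(n)<j)\le\mathbf P(\tau_0>n/2)+2j/a_n.$$
This proves the first assertion.

Let $N_k$ be the number of visits to $J_n$ in the $k$th cycle. The Markov property and (3.5) give $\mathbf EN_k^2\le c\pi(J_n)$. The path up to $\tau_0$ contributes $O_P(1)$, so Kolmogorov's inequality bounds the maximum. The second term is bounded by such a maximum, using the first assertion, and by the contribution of one incomplete cycle. For the latter, $\max_{k\le Aa_n}N_k^2\le\sum_{k\le Aa_n}N_k^2=O_P(a_nh_n)$. □

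## 4. Asymptotics for locally weighted sums.

Let $w$ be a deterministic Borel function with $|w|\le1_J$, and put $w_k=w(Y_k)$ and $s_n^2=S_n(w^2V)$. For a truncation level $b\ge1$ define
$$g(y,z)=\varepsilon(y,z)1(|\varepsilon(y,z)|\le b)-\mathbf E_y(\varepsilon_0;|\varepsilon_0|\le b).$$
Then $|g|\le2b$. Let $\widetilde W_n(w)$ be (2.2) with $g(X_t,X_{t+1})$ in place of $\varepsilon_t$ in the numerator.

Let $m_k$ and $v_k$ be the mean and variance of $g(Y_k,\cdot)$ under $\Lambda(Y_k,R_k;\cdot)$. They are $\mathscr F_{\sigma_{k+1}}$-measurable. For $y\in J$ put
$$\rho(y)=\mathbf E_ym_1^2,\qquad V_b(y)=\mathbf E_yg^2(y,X_1),\qquad \ell(B)=\sup_{y\in J}\mathbf E_y(\varepsilon_0^2;|\varepsilon_0|>B).$$
Then $\rho\le V_b$ and $0\le V-V_b\le2\ell(b)$. On $\{\sigma_k<\infty\}$,
$$\begin{gathered}\mathbf E(m_k\mid\mathscr F_{\sigma_k})=0,\qquad \mathbf E(m_k^2\mid\mathscr F_{\sigma_k})=\rho(Y_k),\\ \mathbf E(v_k\mid\mathscr F_{\sigma_k})=(V_b-\rho)(Y_k),\qquad \mathbf E(v_k^2\mid\mathscr F_{\sigma_k})\le4b^2V(Y_k).\end{gathered}\tag{4.1}$$
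At each $y$ satisfying (3.3), Lemma 3.2 gives
$$\rho(y)\le208B^2\lambda^{1/2}+2\ell(B),\qquad B>0.\tag{4.2}$$
We write $\sum'$ for a sum over the $k$ with $\sigma_k<n$.

**LEMMA 4.1.** *There is an absolute constant $c$ such that, almost surely on $\{s_n>0\}$, we have $\Delta(\widetilde W_n(w)\mid\mathscr G_n(J))\le c\,\Gamma_n(w)$, where*
$$\Gamma_n(w)=\frac{|\sum'w_km_k|}{s_n}+\frac{|\sum'w_k^2v_k-s_n^2|}{s_n^2}+\frac b{s_n}.$$

PROOF. The numerator of $\widetilde W_n(w)$ is $\sum_{k\le\kappa}w_kg(Y_k,Z_k)$ plus at most one further term, which is $\mathscr G_n(J)$-measurable. By Lemma 3.1 it is conditionally a sum of independent variables, each within $4b$ of its mean. Its conditional mean is within $4b$ of $\sum'w_km_k$, and its conditional variance is within $4b^2$ of $\sum'w_k^2v_k$. Also $s_n$ is $\mathscr G_n(J)$-measurable.

At an outcome with $\Gamma_n\le1/8$, the conditional law of $\widetilde W_n$ therefore has mean at most $4\Gamma_n$ in absolute value and variance within $2\Gamma_n$ of 1. The Berry–Esseen theorem gives the bound. At other outcomes it is trivial. □

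We now let the weights be chosen from the design. In the following conditions $P$, $\xi$ and the initial law may depend on $n$. The constants $q>2$ and $c_0\ge1$, the integer $r\ge0$ and the kernel $K$ do not.

**A₁.** For all $y\in E$, $\mathbf E_y|\varepsilon_0|^q\le c_0$ and $V(y)\ge1/c_0$.

**A₂.** There are $\delta_n,\lambda_n\in(0,1)$ with $\lambda_n(\log n)^{2q/(q-2)}\to0$ such that $\|P(y,\cdot)-P(z,\cdot)\|\le\lambda_n$ whenever $|y-z|\le4\delta_n$.

**A₃.** The kernel $K$ is Lipschitz on $R$, vanishes outside $[-1,1]$ and satisfies $|K|\le1$.

If the transition law is Hölder continuous in total variation, both sequences in A₂ can be taken to be negative powers of $\log n$.

Let $\theta=(x,h,Q)$, where $x\in R$, $h>0$, and $Q$ is a polynomial of degree at most $r$ whose coefficients have absolute sum at most 1. Put
$$w_\theta(y)=K\Big(\frac{y-x}h\Big)Q\Big(\frac{y-x}h\Big),\qquad N_n(x,h)=\#\{t<n:|X_t-x|\le h\}.$$
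The choice $Q=1$ gives the Nadaraya–Watson estimator. Local polynomial weights are proportional to some $w_\theta$, with $Q$ depending on the design. We call $\theta$ *admissible* if
$$h\ge n^{-c_0},\qquad S_n(w_\theta^2)\ge n^{2/q}(\log n)^5,\qquad N_n(x,h)\le\lambda_nN_n(x,\delta_n).\tag{4.3}$$

**THEOREM 4.1.** *Assume* A₁–A₃*. Let $\hat\theta_n$ be any $\mathscr D_n$-measurable choice of $\theta$, put $\hat w=w_{\hat\theta_n}$, and let $\Omega_n$ be the event that $\hat\theta_n$ is admissible. Then $W_n(\hat w)$ is conditionally normal on $\Omega_n$. Moreover, on $\Omega_n$,*
$$\frac{\sum_t\hat w^2(X_t)\varepsilon_t^2}{S_n(\hat w^2V)}=1+o_P(1).\tag{4.4}$$

PROOF. We first restrict $\hat\theta_n$ to a grid and bound several martingales simultaneously over the grid. We then deduce (3.3) from the observed counts, apply Lemma 4.1, and remove the truncation. Throughout, $n$ is large and $b=n^{1/q}\log n$.

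*Part 1.* Let $\eta=n^{-c_0-3}$. An admissible $\theta$ has $h<\delta_n$. Replace $x$ by $\eta\lfloor x/\eta\rfloor$ and $h$ by $\eta\lfloor h/\eta\rfloor-\eta$, and round the coefficients of $Q$ toward zero to multiples of $\eta$.

By A₃, this changes $w_\theta$ by at most $cn^{-3}$ in the supremum norm. Since $V$ is bounded above and below and $\sum_t(|\varepsilon_t|+\varepsilon_t^2)=O_P(n)$, both statistics in the theorem change by $o_P(1)$ on $\Omega_n$. The new window is contained in the old one. The interval of radius $2\delta_n$ about the new center contains the interval of radius $\delta_n$ about the old center.

Let $\Theta_n$ be the countable set of grid parameters with $0<h<\delta_n$. For $\theta\in\Theta_n$ write
$$J=[x-h,x+h],\qquad I=[x-2\delta_n,x+2\delta_n],\qquad C=I\setminus J,\qquad S=S_n(w_\theta^2).$$
We may now assume that, on $\Omega_n$, the parameter $\hat\theta_n$ lies in $\Theta_n$ and satisfies
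$$S\ge\tfrac12b^2(\log n)^3,\qquad S_n(1_J)\le\lambda_nS_n(1_I).\tag{4.5}$$

*Part 2.* Fix $\theta\in\Theta_n$ and put $p(y)=1-\mathbf P_y(\zeta_C<\zeta_J)$. Let $t_1<t_2<\cdots$ be the times of the visits to $I$. Put $\chi_i=0$ if $t_{i+1}<\infty$ and $X_{t_{i+1}}\in C$, and $\chi_i=1$ otherwise. Consider the four sums
$$\begin{gathered}\sum_{i:\,t_i<n}\{\chi_i-p(X_{t_i})\},\qquad {\sum}'w_km_k,\\ {\sum}'w_k^2\{v_k-(V_b-\rho)(Y_k)\},\qquad {\sum}'w_k^2\{g^2(Y_k,Z_k)-V_b(Y_k)\}.\end{gathered}\tag{4.6}$$
Each is a sum of at most $n$ martingale differences, the first for $\{\mathscr F_{t_{i+1}}\}$ and the others for $\{\mathscr F_{\sigma_{k+1}}\}$. Their increments are bounded by $1$, $2b$, $4b^2$ and $4b^2$. Their predictable variations are bounded by $S_n(p1_I)$, $S_n(w_\theta^2\rho)$, $cb^2S$ and $cb^2S$. All four vanish outside $\{t_1<n\}$, an event which belongs to $\mathscr F_{t_1}\subseteq\mathscr F_{\sigma_1}$.

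There is a constant $a$ such that each point of $R$ belongs to $I$ for at most $n^a$ values of $\theta\in\Theta_n$. Hence $\sum_\theta\mathbf P(t_1<n)\le n^{a+1}$. Put $H=(a+3)\log n$. Let $G_n$ be the event that all the sums (4.6), for all $\theta\in\Theta_n$, obey the bound of Lemma A.1 in the Appendix. Then
$$\mathbf P(G_n^c)\le8ne^{-H}n^{a+1}=8/n.$$

*Part 3.* Take an outcome in $G_n$ and a $\theta\in\Theta_n$ satisfying (4.5). We claim that $p\le5\lambda_n$ on $J$.

The number $p(y)$ is the integral against $P(y,\cdot)$ of a fixed function with values in $[0,1]$. By A₂, it varies by at most $\lambda_n$ over $I$. If the claim failed, we would have $p>4\lambda_n$ on $I$, and so $S_n(p1_I)\ge4S_n(1_J)$ by (4.5).

Except for the last visit to $I$ before time $n$, each $i$ with $t_i<n$ and $\chi_i=1$ gives a visit to $J$ at time $t_{i+1}<n$. The bound on the first sum in (4.6) would therefore give
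$$S_n(1_J)+1\ge\sum_{i:\,t_i<n}\chi_i\ge\tfrac12S_n(p1_I)-cH\ge2S_n(1_J)-cH.$$
This contradicts $S_n(1_J)\ge S\ge n^{2/q}$, and the claim is proved.

Thus (3.3) holds with $\lambda=5\lambda_n$ at every $y\in J$. By A₁, $\ell(B)\le c_0B^{2-q}$. Taking $B=\lambda_n^{-1/(2q)}$ in (4.2) gives
$$\sup_J\rho\le\rho_n:=c\lambda_n^{(q-2)/(2q)},$$
and $\rho_n\log n\to0$ by A₂.

*Part 4.* For the same outcome and the same $\theta$, the second and third sums in (4.6) yield
$$\Big|{\sum}'w_km_k\Big|\le c\{(\rho_nSH)^{1/2}+bH\},$$
$$\Big|{\sum}'w_k^2v_k-s_n^2\Big|\le c\{b(SH)^{1/2}+b^2H+(\rho_n+b^{2-q})S\}.$$
Since $s_n^2\ge S/c_0$, it follows from (4.5) that
$$\Gamma_n(w_\theta)\le\gamma_n:=c\{(\rho_n\log n)^{1/2}+(\log n)^{-1/2}\}\to0.$$

Put $\Omega_{n,\theta}=\Omega_n\cap\{\hat\theta_n=\theta\}$. These events partition $\Omega_n$ and belong to $\mathscr D_n$. We may therefore apply (3.1) on each of them with its own window $J=J_\theta$. By Lemma 4.1,
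$$\mathbf E\{1_{\Omega_n}\Delta(\widetilde W_n(\hat w)\mid\mathscr D_n)\}\le\sum_{\theta\in\Theta_n}\mathbf E\{1_{\Omega_{n,\theta}}\Delta(\widetilde W_n(w_\theta)\mid\mathscr G_n(J_\theta))\}\le c\gamma_n+\frac8n.$$

*Part 5.* By A₁, we have $\max_{t<n}|\varepsilon_t|\le b$ except with probability at most $c_0(\log n)^{-q}$. In that case $|\varepsilon_t-g(X_t,X_{t+1})|\le c_0b^{1-q}$ for all $t<n$. The Cauchy–Schwarz inequality then gives
$$|W_n(\hat w)-\widetilde W_n(\hat w)|\le cn^{1/2}b^{1-q}\to0.$$
Conditional normality follows from (3.2).

On $G_n\cap\Omega_n$, the fourth sum in (4.6) at $\theta=\hat\theta_n$ is $o(S)$. This proves (4.4) with $g(X_t,X_{t+1})$ in place of $\varepsilon_t$. The triangle inequality in the weighted $\ell^2$ norm gives (4.4) itself. □

At a fixed point of a fixed recurrent chain, the global assumptions and the logarithmic factors are unnecessary. Fix $x$ and a deterministic sequence $h_n$, and put $J_n=[x-h_n,x+h_n]$ and $w(y)=K((y-x)/h_n)$.

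**B₁.** The chain is Harris recurrent and satisfies (3.4). An open interval $\mathscr N\ni x$ is small, and on $\mathscr N$ the measure $\pi$ has a Lebesgue density bounded away from zero and infinity.

**B₂.** We have $\inf_{\mathscr N}V>0$, and $\sup_{y\in\mathscr N}\mathbf E_y(\varepsilon_0^2;|\varepsilon_0|>B)\to0$ as $B\to\infty$.

**B₃.** The kernel is Borel, $0\le K\le1_{[-1,1]}$ and $\int K>0$. Moreover, $h_n\to0$ and $a_nh_n\to\infty$.

The last condition is approximate continuity of the transition law at $x$.

**B₄.** For some probability measure $\mu$, $h^{-1}\int_{x-h}^{x+h}\|P(y,\cdot)-\mu\|\,dy\to0$ as $h\downarrow0$.

**REMARK 4.1.** Suppose that $P(y,dz)=p(y,z)\phi(dz)$ for a $\sigma$-finite measure $\phi$. Then B₄ holds at Lebesgue almost every $x\in E$. This is the Lebesgue differentiation theorem for the bounded map $y\mapsto p(y,\cdot)$ into the separable space $L^1(\phi)$.

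**THEOREM 4.2.** *Assume* B₁–B₃.

(a) *If* B₄ *holds, then $W_n(w)$ is conditionally normal.*

(b) *Whether or not* B₄ *holds, $W_n(w)$ converges in law to $\mathscr N(0,1)$.*

Our interest is in (a). Part (b) is included because it completes the comparison with KT and is needed in Example 6.2.

PROOF. Put $\omega_n=a_n\pi(w^2V)$, which is of exact order $a_nh_n$. By Lemma 3.3, $S_n(1_{J_n})/\omega_n$, $s_n^2/\omega_n$ and $\omega_n/s_n^2$ are all $O_P(1)$.

PROOF OF (a). Take $J=J_n$ and $b=\omega_n^{1/8}$. We first show that
$$\pi(w^2\rho)=o(h_n).\tag{4.7}$$
If $\pi(A)=0$, invariance gives $P(y,A)=0$ for almost every $y\in\mathscr N$, and then $\mu(A)=0$ by B₄. Thus $\mu\ll\pi$, and $\mu P^t\ll\pi$ for all $t$. Since $\pi(\{x\})=0$, the chain started from $\mu$ almost surely never visits $x$.

Fix $\lambda\in(0,1)$ and put $D=\{y\in\mathscr N:\|P(y,\cdot)-\mu\|\le\lambda/2\}$. By B₁ and B₄, $\pi(J_n\setminus D)=o(h_n)$. Choose $\delta>0$ so that $C=D\setminus[x-\delta,x+\delta]$ has $\pi(C)>0$.

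Started from $\mu$, the chain reaches $C$ through finitely many states, none of them equal to $x$. The probability that it enters $C$ before $J_n$, counting time 0, therefore tends to 1. For large $n$ this probability exceeds $1-\lambda/2$, and then (3.3) holds at every $y\in D\cap J_n$. Use (4.2) at these points and $\rho\le V$ at the other points of $J_n$. Letting $n\to\infty$, then $\lambda\to0$ and then $B\to\infty$ proves (4.7).

By Lemma 3.3, $S_n(w^2\rho)=o_P(\omega_n)$. A square integrable martingale with predictable variation $o_P(u_n^2)$ is $o_P(u_n)$, by stopping and Chebyshev's inequality. Hence (4.1) gives
$${\sum}'w_km_k=o_P(\omega_n^{1/2}),\qquad {\sum}'w_k^2\{v_k-(V_b-\rho)(Y_k)\}=o_P(\omega_n).$$
Since $\ell(b)\to0$, we obtain $\Gamma_n(w)=o_P(1)$.

Finally, $\sum_tw(X_t)\{\varepsilon_t-g(X_t,X_{t+1})\}$ is a martingale sum with predictable variation at most $\ell(b)S_n(1_{J_n})=o_P(\omega_n)$. Now (a) follows from Lemma 4.1, (3.1) and (3.2).

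PROOF OF (b). Consider the martingale and its predictable variation
$$\Xi_t=\omega_n^{-1/2}\sum_{j<t}w(X_j)\varepsilon_j,\qquad \langle\Xi\rangle_t=S_t(w^2V)/\omega_n.$$
Let $\mathbb B_n(u)$ be its value at the finite stopping time $\min\{t:\langle\Xi\rangle_{t+1}>u\}$. The variation at that time is $u+O(1/\omega_n)$, and B₂ gives the conditional Lindeberg condition. By the martingale functional central limit theorem [Helland (1982), Theorem 3.2], these two facts imply that $\mathbb B_n$ converges weakly in $D[0,\infty)$ to a Brownian motion $\mathbb B$. Also $\Xi_t=\mathbb B_n(\langle\Xi\rangle_t)$, since $\Xi$ is constant while its variation is constant.

By Lemma 3.3,
$$\max_{0\le k\le Aa_n}|\langle\Xi\rangle_{\tau_k+1}-k/a_n|=o_P(1),\qquad \langle\Xi\rangle_n=T(n)/a_n+o_P(1).\tag{4.8}$$
Put $U_k=\Xi_{\tau_k+1}-\Xi_{\tau_{k-1}+1}$. This is a fixed function of cycles $k$ and $k+1$. The event $\{\tau_{k-1}<t\le\tau_k\}$ is determined by the splitting variables before time $t$. Given those variables and $X_0,\dots,X_t$, the law of $X_{t+1}$ is $P(X_t,\cdot)$. The terms of $U_k$ are thus orthogonal, and $\mathbf EU_k^2=1/a_n$.

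By (4.8) and the continuity of $\mathbb B$,
$$\max_{k\le a_n}|U_k|=o_P(1),\qquad \sum_{k\le ua_n}U_k=\mathbb B_n(u)+o_P(1).$$
Let $(\mathbb B,\Theta)$ be a subsequential weak limit of $(\mathbb B_n,T(n)/a_n)$. By Lemma 3.3, $0<\Theta<\infty$. By Lemma A.2, $\Theta$ is independent of $\mathbb B(u)$ for each fixed $u$. So $\mathbb B(\Theta_j)/\Theta_j^{1/2}$ is standard normal for $\Theta_j=\lceil j\Theta\rceil/j$, and by continuity so is $\mathbb B(\Theta)/\Theta^{1/2}$. By (4.8) this is the limit of $W_n(w)=\Xi_n/\langle\Xi\rangle_n^{1/2}$ along the subsequence. □

## 5. Asymptotics for the conditional mean estimator.

We first state Theorem 4.1 in studentized form. Write $\hat\theta_n=(\hat x,\hat h,\widehat Q)$ and $\hat w_t=\hat w(X_t)$. Define $\widehat M$ and $\overline M$ by (2.1) with these weights, and put
$$t_n=\frac{(\widehat M-\overline M)\sum_t\hat w_t}{\{\sum_t\hat w_t^2(\xi_t-\widehat M)^2\}^{1/2}}.$$

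**THEOREM 5.1.** *Assume* A₁–A₃*, with $E=R$ and $\delta_n\to0$, and let $M$ be Lipschitz with constant $c_0$. Let $\hat\theta_n$ be $\mathscr D_n$-measurable. Let $\Omega_n$ be the event that $\hat\theta_n$ is admissible and $\sum_t|\hat w_t|\le c_0\sum_t\hat w_t$; the last inequality is automatic for nonnegative weights. Then $t_n$ is conditionally normal on $\Omega_n$.*

*Suppose in addition that, for some integer $j\ge0$, the $j$th derivative of $M$ is Lipschitz with constant $c_0$, and that on $\Omega_n$*
$$\sum_t\hat w_t(X_t-\hat x)^i=0\quad(1\le i\le j),\qquad \hat h^{2j+2}N_n(\hat x,\hat h)=o_P(1).$$
*Then $\overline M$ may be replaced by $M(\hat x)$.*

PROOF. Work on $\Omega_n$ and put $S=\sum_t\hat w_t^2$, so that $S\le c_0\sum_t\hat w_t$. By Theorem 4.1,
$$|\widehat M-\overline M|\le c|W_n(\hat w)|S^{-1/2}=o_P(1).$$
Also $|M(X_t)-\overline M|\le c\delta_n$ whenever $\hat w_t\ne0$. Hence $\xi_t-\widehat M=\varepsilon_t+o_P(1)$, uniformly over these $t$. By (4.4) and the triangle inequality, $t_n=W_n(\hat w)+o_P(1)$.

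For the last assertion, Taylor's formula and the Cauchy–Schwarz inequality give
$$\Big|\sum_t\hat w_t\{M(X_t)-M(\hat x)\}\Big|\le c\hat h^{j+1}\{N_n(\hat x,\hat h)S\}^{1/2}=o_P(S^{1/2}).\qquad\square$$

We return to a fixed point and to the normalization used by KT.

**THEOREM 5.2.** *Let $\xi$ take values in $R^d$. Assume* B₁ *and* B₃*, and that $\|\varepsilon_0\|^2$ is uniformly integrable under $\mathbf P_y$, $y\in\mathscr N$. Let $M$, the covariance matrix $V$ and the density of $\pi$ be continuous at $x$, with $V(x)$ positive definite. Then*
$$\{S_n(w)\}^{1/2}\Big\{\widehat M-\frac{\pi(wM)}{\pi(w)}\Big\}\xrightarrow{d}\mathscr N\Big(0,\ V(x)\frac{\int K^2}{\int K}\Big).\tag{5.1}$$
*If* B₄ *also holds, every nonzero linear combination of the components of the left-hand side, divided by its limiting standard deviation, is conditionally normal.*

PROOF. By the Cramér–Wold device we may take $d=1$. After shrinking $\mathscr N$, condition B₂ holds. Lemma 3.3 and continuity give
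$$S_n(w^2V)/S_n(w)\to V(x)\textstyle\int K^2/\int K$$
in probability. The function $f_n=w\{M-\pi(wM)/\pi(w)\}$ satisfies $\pi(f_n)=0$ and $\sup|f_n|\to0$. Applying Lemma 3.3 to $f_n/\sup|f_n|$ gives $S_n(f_n)=o_P\{(a_nh_n)^{1/2}\}$.

The left-hand side of (5.1) is therefore $\{V(x)\int K^2/\int K\}^{1/2}W_n(w)+o_P(1)$, and Theorem 4.2 applies. □

**REMARK 5.1.** After rescaling $K$, (5.1) is formula (5.25) of KT. Their hypotheses imply those used for (5.1): their fourth moment bound gives uniform integrability, and their tail and bandwidth conditions give $a_nh_n\to\infty$. The deterministic centering is the same, so their treatment of the bias applies unchanged.

## 6. Examples.

Take $\xi(y,z)=z$ in the nonlinear autoregression
$$X_{t+1}=M(X_t)+e_{t+1}.\tag{6.1}$$
The function $M$ may depend on $n$ and is Lipschitz with constant $c_0$. No stability condition is imposed. The $e_t$ are iid and independent of $X_0$, with mean zero and a finite moment of order $q>2$. We assume that they have a fixed density $f$ of bounded variation such that, for all large $n$,
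$$f(u)\le cf(u')+1/n\qquad\text{when }|u-u'|\le1/\log n.\tag{6.2}$$
The normal, Laplace and Student densities satisfy (6.2). In this model the last condition in (4.3) can be replaced by a bound on the bandwidth.

**COROLLARY 6.1.** *In this model, assume* A₃ *and fix $A>2q/(q-2)$. For every $\mathscr D_n$-measurable $\hat\theta_n$, the statistic $W_n(\hat w)$ is conditionally normal on the event*
$$n^{-c_0}\le\hat h\le(\log n)^{-3A},\qquad S_n(\hat w^2)\ge n^{2/q}(\log n)^5.\tag{6.3}$$

PROOF. Condition A₁ holds after enlarging $c_0$. Bounded variation of $f$ gives $\|P(y,\cdot)-P(z,\cdot)\|\le c|y-z|$. So A₂ holds with $\lambda_n=(\log n)^{-A}$ and $\delta_n$ a small multiple of $\lambda_n$.

Put $h_0=\lambda_n^3$. For $x\in h_0\mathbb Z$ let $J=[x-2h_0,x+2h_0]$ and $I=[x-\delta_n/2,x+\delta_n/2]$. Averaging (6.2) gives
$$P(y,J)\le c\lambda_n^2P(y,I)+1/n\qquad\text{for all }y.$$
Apply Lemma A.1 to the sums of $1_J(X_{t+1})-P(X_t,J)$ and of $1_I(X_{t+1})-P(X_t,I)$, taken from the first visit to $I$ up to time $n-2$. Sum the failure probabilities over $x$ as in Part 2 of the proof of Theorem 4.1. With probability tending to 1, for all $x\in h_0\mathbb Z$ and with the same range of summation,
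$$S_n(1_J)\le2\sum P(X_t,J)+c\log n,\qquad \sum P(X_t,I)\le2S_n(1_I)+c\log n.$$
Choose $x$ nearest to $\hat x$. On (6.3) we obtain
$$N_n(\hat x,\hat h)\le c\lambda_n^2N_n(\hat x,\delta_n)+c\log n.$$
Since $N_n(\hat x,\hat h)\ge n^{2/q}$, the last term can be absorbed. Thus (6.3) implies admissibility except on an event whose probability tends to zero. □

**EXAMPLE 6.1** (*The last observation and the mode*). Consider the Gaussian random walk, which satisfies B₁ and has $a_n=n^{1/2+o(1)}$ (KT, Section 6). Let $K\ge0$ satisfy A₃ with $K(0)>0$, and take $Q=1$ and $h=n^{-\alpha}$, $0<\alpha<1/2$. Choose $q$ so that $2/q<1/2-\alpha$. At $x=0$, Lemma 3.3 shows that $S_n(w)$ and $S_n(w^2)$ are of exact order $a_nh$ in probability.

Let $\hat x=X_n$. The reversed sequence $(X_{n-j}-X_n,\ 0\le j\le n)$ is a Gaussian random walk started at 0. Hence (6.3) holds with probability tending to 1.

Next let $\hat x$ be the smallest maximizer of $\sum_tK((X_t-x)/h)$, and let $m^*$ be the maximum. The kernel is bounded below near 0, so covering the window by a bounded number of shorter intervals gives $N_n(\hat x,h)\le cm^*$. By the Cauchy–Schwarz inequality, $S_n(\hat w^2)\ge m^*/c$. Since $m^*$ is at least the value at $x=0$, (6.3) again holds with probability tending to 1.

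At both points $\hat\theta_n$ is thus admissible with probability tending to 1, and $t_n$ is conditionally normal by Theorem 5.1. If $\hat x=X_n$ and $K$ is symmetric, Lemma 3.3 for the reversed walk gives $\sum_t\hat w_t(X_t-X_n)=O_P\{h(a_nh)^{1/2}\}$. In that case $\overline M$ may be replaced by $M(X_n)$ for every $\alpha\in(0,1/2)$.

**EXAMPLE 6.2** (*Continuity cannot be omitted*). Consider the random walk whose step equals 1 with probability $1/2$ and is otherwise $\mathscr N(-1,1)$. The step has mean zero, variance $3/2$ and a Gaussian component. The walk is Harris recurrent with Lebesgue measure invariant, compact sets are small, and the local limit theorem gives the tail condition with $\beta=1/2$. So Theorem 5.4 of KT applies to it.

Put $\chi_t=1$ if $X_{t+1}-X_t=1$, and $\chi_t=-1$ otherwise. Almost surely, $\chi_t=1$ exactly when $X_t+1$ is among $X_0,\dots,X_n$. Therefore
$$W_n'=\sum_tw(X_t)\chi_t\big/\{S_n(w^2)\}^{1/2}$$
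is almost surely a function of the design. Under B₃, apply Theorem 4.2(b) to linear combinations of $X_{t+1}-X_t$ and $\chi_t$. It shows that $(W_n(w),W_n')$ is asymptotically bivariate normal with correlation $(2/3)^{1/2}$. Hence $W_n(w)$ is not conditionally normal. Neither B₄ nor the continuity in A₂ can simply be deleted.

**EXAMPLE 6.3** (*The count ratio cannot be omitted*). The simple random walk on the integers satisfies A₁, and it satisfies A₂ with $\delta_n<1/4$. Let $u_j$ be the number of steps between $j$ and $j+1$, in either direction. Then
$$u_{j-1}+u_j=2\#\{t\le n:X_t=j\}-1(X_0=j)-1(X_n=j).$$
The design thus determines all the $u_j$, and the endpoints determine the net number of crossings of each edge [cf. James, Lyons and Peres (2008)]. For a window of fixed width containing only the state 0, $W_n(w)$ is therefore a function of the design. This window has of order $n^{1/2}$ observations, so for $q>4$ only the last condition in (4.3) fails.

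**EXAMPLE 6.4** (*The exponent $2/q$ cannot be lowered*). Fix $q>2$ and $0<\alpha<2/q$, and put $p=(\log n)/n$ and $D=p^{-1/q}$. Let $X_0,U_1,U_2,\dots$ be uniform on $[0,1]$ and let $\eta_1,\eta_2,\dots$ be Bernoulli with mean $p$, all independent. With $\bar y$ the point of $[0,1]$ nearest to $y$, define
$$X_{t+1}=(1-\eta_{t+1})U_{t+1}+\eta_{t+1}(D+\bar X_t+pU_{t+1}).$$
For $\xi(y,z)=z$, condition A₁ holds because $pD^q=1$. Also $\|P(y,\cdot)-P(z,\cdot)\|\le|y-z|$. So A₂ holds with $\lambda_n=4\delta_n$ a negative power of $\log n$.

Take the triangular kernel, $Q=1$, $h=n^{\alpha-1}$ and $\hat x=\max_{t\le n}X_t-D$. With probability tending to 1, some of $\eta_1,\dots,\eta_n$ equal 1 and no two consecutive ones do. Then $\hat x$ is within $p=o(h)$ of an observation $X_t\in[0,1]$ with $\eta_{t+1}=1$.

The observations in $[0,1]$ are independent and uniform. By Bernstein's inequality on a grid, $N_n(\hat x,h)$ and $S_n(\hat w^2)$ are of exact order $n^\alpha$, and $N_n(\hat x,\delta_n)$ is of exact order $n\delta_n$. The first and last conditions in (4.3) therefore hold with probability tending to 1. On the other hand,
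$$\varepsilon_t\ge(U_{t+1}-\tfrac12)+(D-1)\eta_{t+1}-p(D+2).$$
Rounding $\hat x$ to a grid and applying Lemma A.1 gives $\sum_t\hat w_t(U_{t+1}-\frac12)=O_P\{(n^\alpha\log n)^{1/2}\}=o_P(D)$. Since $pn^\alpha\to0$, the numerator of $W_n(\hat w)$ is at least $D\{1-o_P(1)\}$. Its denominator is of order $n^{\alpha/2}=o(D)$. Hence $W_n(\hat w)\to\infty$ in probability, and even unconditional normality fails.

## APPENDIX

The first lemma is a form of the inequality of Freedman (1975).

**LEMMA A.1.** *Let $d_1,\dots,d_n$ be martingale differences for $\{\mathscr H_k,k\ge0\}$, with $|d_k|\le b$, and put $G=\sum_k\mathbf E(d_k^2\mid\mathscr H_{k-1})$. For $H\ge1$,*
$$\Big|\sum_kd_k\Big|\le2(GH)^{1/2}+bH$$
*except on an event of conditional probability at most $2ne^{-H}$ given $\mathscr H_0$.*

PROOF. For $|z|\le1$ we have $e^z\le1+z+z^2$. So for $0<u\le1/b$, the variables $\exp(\pm u\sum_kd_k-u^2G)$ have conditional mean at most 1. Hence $|\sum_kd_k|\le uG+H/u$ except with conditional probability at most $2e^{-H}$. Apply this simultaneously with $u=1/(jb)$, $j=1,\dots,n$. Then choose $j=\max\{1,\lceil(G/H)^{1/2}/b\rceil\}$, which is at most $n$ because $G\le nb^2$. □

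The second lemma takes the place of the independence result of Kasahara (1984) used by KT. Its proof removes one cycle at a time, in the manner of Efron and Stein (1981).

**LEMMA A.2.** *In the setting of Section 3.4, let $\mathscr C_k$ be the $k$th cycle and let $U_k=u_n(\mathscr C_k,\mathscr C_{k+1})$ for a measurable function $u_n$. Assume that $\mathbf EU_1^2\le1/a_n$ and $\max_{k\le a_n}|U_k|=o_P(1)$. Then, for all $u>0$, real $\vartheta$ and bounded Lipschitz $\varphi$,*
$$\operatorname{Cov}\Big\{\exp\Big(i\vartheta\sum_{k\le ua_n}U_k\Big),\ \varphi\big(T(n)/a_n\big)\Big\}\to0.$$

PROOF. Write $a=a_n$ and $T=T(n)$. The $U_k$ with even index are iid, so $a\mathbf P(|U_1|>\gamma)\to0$ for each $\gamma>0$. Since $\mathbf E(|U_1|\wedge1)^3\le\gamma/a+\mathbf P(|U_1|>\gamma)$, this third moment is $o(1/a)$.

Let $F$ be the exponential in the statement, and let $d_k$, $1\le k\le ua+1$, be its martingale differences with respect to the cycles. Omitting $U_{k-1}$ and $U_k$ from $F$ gives a variable that does not involve $\mathscr C_k$, and whose $k$th martingale difference is therefore zero. Hence, uniformly in $k$,
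$$\|d_k\|_3\le c\,\||U_1|\wedge1\|_3=o(a^{-1/3}).$$

Let $T^{(k)}\ge T$ be the value of $T$ when $L_k$ is replaced by 0. It does not involve $\mathscr C_k$, so $\mathbf E\{d_k\varphi(T^{(k)}/a)\}=0$. Let $j^*$ be the first $j\ge k$ with $\tau_j>n$. If $T^{(k)}-T\ge l\ge2$, then
$$L_{j^*+1}+\cdots+L_{j^*+l-1}<L_k.$$
Since $j^*\ge k$ is a stopping time, these $l-1$ lengths and $L_k$ are iid. The probability that $L_k$ is their strict maximum is at most $1/l$. Thus $\mathbf P(T^{(k)}-T\ge l)\le1/l$, which gives $\mathbf E\{(T^{(k)}-T)\wedge a\}^{3/2}\le ca^{1/2}$ and
$$\|\varphi(T/a)-\varphi(T^{(k)}/a)\|_{3/2}\le ca^{-2/3}.$$
The covariance equals $\sum_k\mathbf E[d_k\{\varphi(T/a)-\varphi(T^{(k)}/a)\}]$. By Hölder's inequality it is at most $(ua+1)\,o(a^{-1/3})\,ca^{-2/3}=o(1)$ in absolute value. □
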